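# Finite First Hitting Time versus Swarm Size: A Sharp Doubly Exponential Bound for One-Dimensional Particle Swarm Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehre and Witt showed that the basic particle swarm optimiser (PSO) with two particles can have infinite expected first hitting time (FHT) on the one-dimensional Sphere function. They suggested that this extends to larger swarms. We determine how far it extends for the synchronously updated PSO with inertia $0<\omega<1$, cognitive coefficient $\varphi_1>0$ and social coefficient $\varphi_2=(1-\sqrt\omega)^2+\eta$.

We give an explicit function $M(\eta)=\Theta(\eta^{-1/2}e^{A/\sqrt\eta})$, where $A=A(\omega)>0$, with the following property as $\eta\downarrow0$ with $\omega$ and $\varphi_1$ fixed. Swarms of at most $e^{(1-o(1))M(\eta)}$ particles have infinite expected FHT. Swarms of at least $e^{(1+o(1))M(\eta)}$ particles reach the $\epsilon$-ball around the optimum in expected time $O(\log(1/\epsilon))$, provided that the parameters are mean square stable. The constant in this bound depends on the parameters and the swarm size.

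For $\eta\le0$, no swarm size suffices. For every $\eta>0$ with stable parameters, all sufficiently large swarms succeed. Two particles can stagnate even with the standard parameters.

## 1 Introduction

Particle Swarm Optimisation (PSO) [1] searches a continuous space with $m$ particles. Each keeps a fraction $\omega$ of its velocity. It is also pulled, with random strengths of at most $\varphi_1$ and $\varphi_2$, towards its own best position and the best position of the swarm. There is a large theory on how to choose $\omega,\varphi_1$ and $\varphi_2$. Much less is known about the fourth parameter: how many particles does the algorithm need in order to work at all?

The classical analyses keep both attractors fixed, so the swarm size plays no role in them. Clerc and Kennedy [2] and Trelea [3] replaced the random pull by a constant $\psi$. The resulting trajectory approaches its attractor without oscillation when $0<\psi\le(1-\sqrt\omega)^2$, and starts to oscillate above this value. Jiang et al. [4] and Poli [5] kept the randomness and obtained the condition for mean square stability,

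$$\Gamma:=(1-\omega)\frac{\varphi_1+\varphi_2}{2}\Big(2+2\omega-\frac{\varphi_1+\varphi_2}{2}\Big)-(1+\omega)\frac{\varphi_1^2+\varphi_2^2}{12}>0. \tag{1}$$

The quantity $\Gamma$ is called $f(1)$ in [4, 6]. Bassimir et al. [11] studied the larger region of almost sure convergence.

Lehre and Witt [6] pointed out that stability does not imply optimisation, and proposed the expected first hitting time (FHT) as a criterion. On the one-dimensional Sphere function, they proved that it is infinite for one particle. They proved the same for two particles when $1<\varphi_2<2$ and $\omega$ is small, and expressed the belief that their ideas generalise to bigger swarms.

The closest positive results are due to Schmitt and Wanka [7, 8]. They introduced a potential of the swarm that has to grow while the swarm runs down a slope. For suitable parameter settings, they proved almost sure convergence to a local optimum in one dimension. Schmitt [8] also obtained $k$ correct digits in time $O(k)$ on unimodal functions. Their variant updates the global best after every single move. Their experiments [9] show a setting where two particles stagnate and three do not.

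Raß et al. [10] explained stagnation in higher dimensions under modelling assumptions, and noted that [6] covers only tiny swarms and unusual parameters. More recent analyses treat regularised, noisy or continuous-time models [12, 13, 14]. To our knowledge, no earlier work determines how the required swarm size depends on the parameters.

We determine this dependence in the regime where the required size diverges. Let $\rho=\sqrt\omega$ and $\varphi_2=(1-\rho)^2+\eta$. For $\eta>0$, define

$$u=\pi\sqrt{\rho/\eta},\qquad \gamma^*=\rho^{\lfloor u\rfloor}\big(1-(1-\rho)(u-\lfloor u\rfloor)\big),\qquad M(\eta)=\frac{1+\rho}{1-\rho}\cdot\frac{\ln(1/\gamma^*)}{\gamma^*}. \tag{2}$$

Since $\rho^u\le\gamma^*\le\rho^{u-1}$, we have $M(\eta)=\Theta(\eta^{-1/2}e^{A/\sqrt\eta})$ with $A=\pi\sqrt\rho\,\ln(1/\rho)$. Our main result concerns the synchronous PSO on the one-dimensional Sphere, with $0<\omega<1$ and $\varphi_1>0$ fixed and (1) satisfied. It states that the expected FHT changes from infinite to logarithmic at

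$$\ln m=(1+o(1))\,M(\eta)\qquad(\eta\downarrow0).$$

The leading constant is exact and does not depend on $\varphi_1$.

The formula has a simple explanation. A particle can overshoot the leader by about a fraction $\gamma^*$ of its distance. The swarm therefore sustains its motion only if some particles lag behind for $H\approx(1-\omega)/(\varphi_2\gamma^*)$ steps before they accelerate. A given particle does this with probability about $H^{-H}$.

The paper proceeds in three steps. Section 3 proves the lower bound on the swarm size, and extends the two-particle result of [6] to the standard parameters. Section 4 shows that a swarm above the critical size gains spread on a slope, whatever its configuration. Section 5 turns this into a logarithmic bound on the expected FHT. That bound also shows that the stagnation found in [6] does not persist in large swarms when $\omega,\varphi_1>0$ and (1) holds.

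## 2 Preliminaries

We minimise $\text{Sphere}(x)=x^2$ on $\mathbb R$. Throughout, $0<\omega<1$ and $\varphi_2>0$. We write $\varphi=\varphi_1+\varphi_2$ and omit the particle index $i\in[m]$ where possible.

**Basic PSO.** Draw all $X_0^{(i)},V_0^{(i)}$ independently from $\mathrm{Unif}[-\alpha,\alpha]$. Let $P_0=X_0$, and let $G_0$ be the best initial position. In iteration $t\ge0$, every particle draws fresh independent $R_t,S_t\sim\mathrm{Unif}[0,1]$ and sets

$$F_t=\varphi_1R_t(X_t-P_t)+\varphi_2S_t(X_t-G_t),\qquad V_{t+1}=\omega V_t-F_t,\qquad X_{t+1}=X_t+V_{t+1}.$$

Then $P_{t+1}$ is the better of $P_t$ and $X_{t+1}$, and $G_{t+1}$ is the best of all $P_{t+1}^{(i)}$. Ties favour the old value. This synchronous update is the one used in the proofs of [6].

With $X_{-1}:=X_0-V_0$, we have $X_{t+1}=(1+\omega)X_t-\omega X_{t-1}-F_t$. On Sphere, $|G_t|\le|P_t|\le|X_t|$. Let $\mathcal F_t$ denote the history before the factors $R_t,S_t$ are drawn.

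For $0<\epsilon<\alpha$, the FHT is the number of evaluations, $m$ per iteration, until some particle lies in $(-\epsilon,\epsilon)$. We say that the PSO *can stagnate* if, for all $0<\epsilon<\alpha$, the FHT is infinite with positive probability. The expected FHT is then infinite.

The first two lemmas collect facts on linear recurrences. The first restates the stability condition of [4, 5] in terms of a norm.

**Lemma 1.** *Let $Y$ be a random variable with mean $\mu$ such that $\Gamma_Y:=(1-\omega)\mu(2+2\omega-\mu)-(1+\omega)\operatorname{Var}(Y)>0$. Then there are a Euclidean norm on $\mathbb R^2$ with $\|(1,0)\|=1$ and a $\lambda<1$ such that, for all $x,y$,*
$$E\,\|((1+\omega-Y)x-\omega y,\;x)\|^2\le\lambda^2\|(x,y)\|^2 .$$

*Proof.* Put $a=1+\omega-\mu$, $v=\Gamma_Y/(2+2\omega)$ and
$$\|(x,y)\|^2=x^2-\frac{2a\omega}{1+\omega}xy+(\omega^2+v)y^2.$$
This form is positive definite, because $\Gamma_Y>0$ implies $|a|<1+\omega$. Expanding shows that the expectation equals $\|(x,y)\|^2-v(x^2+y^2)$. ∎

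**Lemma 2.** *For $\psi>0$, let $b_0=0$, $b_1=1$ and $b_{k+1}=(1+\omega-\psi)b_k-\omega b_{k-1}$. If $y_{r+1}=(1+\omega-\psi)y_r-\omega y_{r-1}+e_r$, then for all $L\ge1$,*
$$y_{t+L}=b_{L+1}y_t-\omega b_Ly_{t-1}+\sum_{k=1}^Lb_ke_{t+L-k}. \tag{3}$$

*(a) If $\psi\le(1-\rho)^2$, then $b_k>0$ for all $k\ge1$, and $b_k\to0$.*

*(b) If $(1-\rho)^2<\psi\le1+\omega$, define $\theta\in(0,\pi/2]$ by $2\rho\cos\theta=1+\omega-\psi$. Let $L=\lceil\pi/\theta\rceil-1$ and $\gamma=\omega b_L-b_{L+1}$. Then $b_1,\dots,b_L>0\ge b_{L+1}$, and $B:=b_1+\dots+b_L=(1+\gamma)/\psi$.*

*(c) If $\psi=(1-\rho)^2+\eta+O(\eta^2)$ and $\eta\downarrow0$, then $L=O(\eta^{-1/2})$ and $\gamma\sim\gamma^*$.*

*Proof.* Equation (3) follows by induction on $L$.

In case (a), both roots $z_1,z_2$ of $z^2-(1+\omega-\psi)z+\omega$ lie in $(0,1)$, and $b_k=\sum_{j<k}z_1^jz_2^{k-1-j}$.

In case (b), $b_k=\rho^{k-1}\sin(k\theta)/\sin\theta$, which gives the signs. Summing the recurrence over $k=1,\dots,L$ gives $b_{L+1}-1-\omega b_L=-\psi B$.

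For (c), we have $\theta=\sqrt{\eta/\rho}\,(1+O(\eta))$, so $\pi/\theta=u+O(\sqrt\eta)$. Write $\pi/\theta=L+x$ with $0<x\le1$. Then
$$\gamma=\rho^L\,\frac{\sin((1-x)\theta)+\rho\sin(x\theta)}{\sin\theta}=\rho^L(1-x+\rho x)(1+O(\theta^2)).$$
The factor $\rho^L(1-x+\rho x)$ is the value at $\pi/\theta$ of the piecewise linear interpolation of $k\mapsto\rho^k$. Its value at $u$ is $\gamma^*$, and its logarithm is Lipschitz. ∎

On a slope, we describe the swarm relative to its global best. With the convention $G_{-1}:=G_0$, let

$$D_t=X_t-G_t,\qquad U_t=D_t-\omega D_{t-1},\qquad J_t=(G_t-G_{t+1})-\omega(G_{t-1}-G_t).$$

We call $J_t$ the *kick*. It is the advance of the global best beyond what inertia explains, and it is common to all particles. By definition,

$$D_{t+1}=(1+\omega)D_t-\omega D_{t-1}-F_t+J_t,\qquad U_{t+1}=U_t-F_t+J_t. \tag{4}$$

**Lemma 3.** *Suppose that the objective is $f(x)=x$, or that it is Sphere and all positions and personal bests are positive at times $0,\dots,T$. Then $D_t\ge0$ for $0\le t\le T$, and for $0\le t<T$,*
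$$\varphi_2S_tD_t\le F_t\le(\varphi_1R_t+\varphi_2S_t)D_t\qquad\text{and}\qquad J_t\ge0.$$

*Proof.* The claims on $D_t$ and $F_t$ follow from $G_t\le P_t\le X_t$. If $G_t=G_{t-1}$, then $J_t=G_t-G_{t+1}\ge0$. Otherwise some particle has $X_t=P_t=G_t$, and hence $F_t=0$. For this particle,
$$G_{t+1}\le X_{t+1}=(1+\omega)G_t-\omega X_{t-1}\le(1+\omega)G_t-\omega G_{t-1}.\qquad∎$$

## 3 Stagnation

As in [6], we start the swarm far from the optimum with negative velocities. A *bad start* of width $\sigma$ is an initial state with all $X_0\in[\alpha-\sigma,\alpha]$ and all $V_0\in[-\sigma,0)$. This event has positive probability.

In this section, we run the PSO from a bad start on $f(x)=x$. All velocities remain negative, so $P_t=X_t$, $G_t=\min_iX_t^{(i)}$ and $F_t=\varphi_2S_tD_t$. It suffices to prove

$$E\big(G_0-\lim_tG_t\big)\le C\sigma \tag{5}$$

for every bad start, with $C$ independent of $\sigma$. Indeed, choose $\sigma$ with $(2C+1)\sigma<\alpha-\epsilon$. By Markov's inequality, all positions exceed $\epsilon$ forever with probability at least $1/2$. On this event, the run coincides with the run on Sphere.

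We begin with two particles.

**Proposition 1.** *If $m=2$, $\varphi_1\ge0$ and $\varphi_2<6(1-\omega^2)/(2-\omega)$, then the basic PSO can stagnate.*

*Proof.* As observed in [6], the difference $y_t=X_t^{(2)}-X_t^{(1)}$ satisfies $y_{t+1}=(1+\omega-\varphi_2S_t)y_t-\omega y_{t-1}$, where $S_t$ is the factor of the trailing particle. For $Y=\varphi_2S_t$, we have $\Gamma_Y=\varphi_2(1-\omega^2)-\varphi_2^2(2-\omega)/6>0$. Lemma 1 gives $E|y_t|=O(\lambda^t\sigma)$. Since $|V_{t+1}|\le\omega|V_t|+\varphi_2|y_t|$, we get $\sum_tE|V_t|=O(\sigma)$, which implies (5). ∎

This range contains the parameters of [6, Theorem 1] with $\omega>0$. It also contains the standard setting $\omega=0.72984$, $\varphi_1=\varphi_2=1.496172$. The synchronous update matters here: in the experiments of [9], two sequentially updated particles with nearly these parameters keep moving.

The next theorem is our lower bound on the swarm size.

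**Theorem 1.** *Let $\varphi_1\ge0$ and $\varphi_2=(1-\rho)^2+\eta>0$.*

*(a) If $\eta\le0$, then the basic PSO can stagnate for every $m$.*

*(b) For every $\beta\in(0,1)$, there is an $\eta_0=\eta_0(\omega,\beta)>0$ such that the basic PSO can stagnate whenever $0<\eta<\eta_0$ and $\ln m\le(1-\beta)M(\eta)$.*

The proof bounds the kicks by the largest distance in the swarm, and the largest distance by earlier kicks. The second bound depends on how long the slowest particle remembers a kick, which is measured by

$$\Lambda=\sum_{k\ge0}E\Big(\max_{i\in[m]}\prod_{j=1}^k\big(1-\varphi_2S_j^{(i)}\big)\Big).$$

**Lemma 4.** *If $\varphi_2\le1$ and $p>1/\varphi_2$, then $\Lambda\le2+(p+\ln m)/\ln(p\varphi_2)$.*

*Proof.* We have $E(1-\varphi_2S)^p\le E\,e^{-p\varphi_2S}\le1/(p\varphi_2)$. By Jensen's inequality, the $k$-th term is at most $\min\{1,(m(p\varphi_2)^{-k})^{1/p}\}$. The terms with $k\le\ln m/\ln(p\varphi_2)$ contribute at most $1+\ln m/\ln(p\varphi_2)$. The others contribute at most $\sum_{j\ge0}(p\varphi_2)^{-j/p}\le1+p/\ln(p\varphi_2)$. ∎

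**Lemma 5.** *Let $\varphi_2\le1$ and take $\psi=\varphi_2$ in Lemma 2. Let $L\ge1$ be any integer with $b_1,\dots,b_L\ge0$. Put $B_L=b_1+\dots+b_L$ and $\gamma_L=\omega b_L+\max\{0,-b_{L+1}\}$. If $\gamma_L\Lambda<(1-\omega)B_L$, then the basic PSO can stagnate.*

*Proof.* Let $\widehat D_t=\max_iD_t^{(i)}$. By (4), every $D^{(i)}$ satisfies the recurrence of Lemma 2 with $e_r=J_r+\varphi_2(1-S_r)D_r\ge J_r$. For $t\ge1$, apply (3) to a particle with $D_{t+L}=0$. This gives
$$\sum_{k=1}^Lb_kJ_{t+L-k}\le\max\{0,-b_{L+1}\}\,\widehat D_t+\omega b_L\widehat D_{t-1}.$$
Summing over $t=1,\dots,N$ yields
$$B_L\sum_{t=L}^NJ_t\le\gamma_L\sum_{t=0}^N\widehat D_t. \tag{6}$$

For the reverse direction, note that $U_t\le D_t$ for $t\ge0$. At $t=0$, this uses $V_0<0$. Hence (4) gives $U_{t+1}^+\le(1-\varphi_2S_t)U_t^++J_t$, where $U^+=\max\{U,0\}$. Setting $J_{-1}:=\sigma\ge U_0^+$, we obtain
$$U_t^+\le\sum_{s=-1}^{t-1}J_s\prod_{j=s+1}^{t-1}(1-\varphi_2S_j).$$
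The kick $J_s$ is independent of all $S_j$ with $j>s$. Moreover, $\widehat D_0\le\sigma$ and $\widehat D_t\le\omega\widehat D_{t-1}+\max_iU_t^{(i)}$. Therefore
$$(1-\omega)\sum_{t=0}^NE\widehat D_t\le\sigma+\Lambda\Big(\sigma+\sum_{t=0}^{N-1}EJ_t\Big). \tag{7}$$

Distances and velocities grow by at most a constant factor per step. All these expectations are thus finite, and $J_0,\dots,J_{L-1}=O(\sigma)$. Combining (6) and (7) gives
$$\Big(B_L-\frac{\gamma_L\Lambda}{1-\omega}\Big)\sum_{t=0}^NEJ_t=O(\sigma),$$
uniformly in $N$. Since $G_0-\lim_tG_t=\sum_{t\ge0}J_t/(1-\omega)$, inequality (5) follows. ∎

*Proof of Theorem 1.* In case (a), Lemma 2(a) gives $\gamma_L\to0$ and $B_L\ge1$, while $\Lambda$ is finite. So Lemma 5 applies for large $L$.

In case (b), take $L$ from Lemma 2(b). As $\eta\downarrow0$, we have $\gamma_L\sim\gamma^*$ and $(1-\omega)B_L\to(1+\rho)/(1-\rho)$. Put $x=(1-\beta)M(\eta)$, so that $\ln x\sim\ln(1/\gamma^*)$. Lemma 4 with $p=x/(\varphi_2\ln x)$ gives, for all $m\le e^x$,
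$$\Lambda\le(1+o(1))\frac{x}{\ln x}=(1-\beta+o(1))\,\frac{1+\rho}{(1-\rho)\gamma^*}.$$
So Lemma 5 applies for small $\eta$. ∎

As an example, take $\omega=1/4$, $\varphi_1=1$ and $\varphi_2=0.27$, which satisfy (1). Then $L=15$, $\gamma_L<2.1\cdot10^{-5}$ and $(1-\omega)B_L>2.77$. Lemma 4 with $p\varphi_2=10^4$ gives $\Lambda<1.3\cdot10^5$ for $m\le10^{500000}$. All these swarms have infinite expected FHT. Yet by Theorem 2 below, all sufficiently large swarms have logarithmic expected FHT.

## 4 Acceleration

We now return to Sphere and assume $\varphi_2>(1-\rho)^2$. Call the swarm *one-sided* at time $t$ if the $3m$ numbers $X_{t-1}^{(i)},X_t^{(i)},P_t^{(i)}$ are all positive or all negative. A swarm that is one-sided at consecutive times stays on the same side.

Following Schmitt and Wanka [7], we show that a potential grows on the slope. Our potential is a quantile: the *spread* $\Psi_t$ is the $\lceil m/3\rceil$-th largest of the distances $|X_t^{(i)}-G_t|$.

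Fix $\nu\in(0,1/2)$ and $\psi$ with $(1-\rho)^2<\psi<\min\{\varphi_2,1+\omega\}$. Take $b_k,L,\gamma,B$ from Lemma 2(b). Let $\kappa=\varphi_2/4$, and let $t_0\ge1$ be minimal with $\omega^{t_0}\le\min\{\kappa,\nu\}$. Define

$$g=\frac{(1-\nu)^2\gamma}{(1-\omega)B},\qquad t_1=L+2t_0,\qquad t_2=2L+3t_0,\qquad H=t_1+\Big\lceil\frac{1+\nu}{g}\Big\rceil,$$

$$C_0=\frac1\kappa+\frac1{1-\omega},\qquad \delta=\frac{\nu}{(H+t_2)\varphi C_0},\qquad q_1=\Big(1-\frac\psi{\varphi_2}\Big)^L,\qquad q=q_1^2\,\delta^{H+2t_2}.$$

Finally, let $k_0\ge1$ be minimal with $(1+\nu)^{k_0}\kappa\min\{g,g^2\}>3(2+\varphi)$, and let $T=t_1+k_0H+L$. None of these constants depends on $m$.

**Proposition 2.** *Let $qm\ge12$. Consider any state in which the swarm is one-sided and has positive spread, and count time from this state. With probability at least $1-2Te^{-qm/8}$, there is a time $t\in[1,T]$ at which the swarm is not one-sided or $\Psi_t\ge e\Psi_0$.*

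We prepare the proof with two deterministic lemmas. Both assume that the swarm is one-sided and positive at times $0,\dots,T$, so that Lemma 3 applies. We say that a particle *jumps at time $t$* if $S_r\ge\psi/\varphi_2$ for $t\le r<t+L$. This has probability $q_1$. The first lemma removes the influence of $\varphi_1$.

**Lemma 6.** *A particle that jumps at time $1$ has $P_r=X_r$ for $L+1\le r\le T$.*

*Proof.* Suppose that $X_r>P_{r-1}$ for all $1\le r\le L+1$. Then $P_r=P_0$ at these times. The numbers $y_r=X_r-P_0$ satisfy $y_0\ge0$, $y_1,\dots,y_{L+1}>0$, and $F_r\ge\psi y_r$ for $1\le r\le L$. By (3), $y_{L+1}\le b_{L+1}y_1-\omega b_Ly_0\le0$, a contradiction.

So for some $r\le L+1$, we have $X_r\le P_{r-1}\le X_{r-1}$. Then $P_r=X_r$ and $V_r\le0$. Both properties persist because all forces $F$ are non-negative. ∎

The second lemma shows that a lagging particle stores earlier kicks and returns them when it jumps. We use the weighted averages
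$$\bar J_t=\frac1B\sum_{k=1}^Lb_kJ_{t+L-k}$$
of $J_t,\dots,J_{t+L-1}$. They satisfy $\sum_{r=a}^{a'}J_r\ge\sum_{r=a}^{a'-L+1}\bar J_r$. The *key* of a particle at time $s$ is $\kappa D_s-U_s$.

**Lemma 7.** *Let $s\ge0$ and $s+2t_0\le t\le\min\{s+H+t_2,\,T-L\}$. Suppose that particle $i$ has $F_r\le\varphi\delta D_r$ for $s\le r<t$ and jumps at time $t$. Suppose also that some particle $i'$ has $S_s\ge1/2$, and that its key at time $s$ is at least that of $i$. Then*
$$\bar J_t\ge g\Big(\kappa D_s^{(i)}+\sum_{r=s+t_0}^{t-t_0-L}\bar J_r\Big).$$

*Proof.* For each particle, let $W_r=U_s+J_s+\dots+J_{r-1}$. This is non-decreasing in $r$, and $U_r=W_r-(F_s+\dots+F_{r-1})$ by (4).

Particle $i'$ has $F_s\ge2\kappa D_s$. Thus $U_r\le w:=W_{s+t_0}-2\kappa D_s$ for $s<r\le s+t_0$, and
$$0\le D_{s+t_0}\le\omega^{t_0}D_s+w(1+\omega+\dots+\omega^{t_0-1}).$$
It follows that $w\ge-\kappa D_s$. In other words, $J_s+\dots+J_{s+t_0-1}$ is at least the key of $i'$, and hence at least the key of $i$. From now on, we consider particle $i$. We have shown that
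$$W_r\ge\kappa D_s+\sum_{j=s+t_0}^{r-1}J_j\qquad(r\ge s+t_0). \tag{8}$$

Let $s+t_0\le r\le t$. For $s\le j\le r$, iterating $D_j=\omega D_{j-1}+U_j$ gives $D_j\le D_s+W_r/(1-\omega)\le C_0W_r$. Therefore
$$U_r\ge W_r\big(1-(r-s)\varphi\delta C_0\big)\ge(1-\nu)W_r.$$
For $r\in\{t-1,t\}$, we obtain
$$D_r\ge\sum_{j=0}^{t_0-1}\omega^jU_{r-j}\ge\frac{(1-\nu)^2}{1-\omega}\,W_{t-t_0}. \tag{9}$$

During the jump, $F_r\ge\psi D_r$, so (3) applies to $D$ with $e_r\le J_r$. Since $D_{t+L}\ge0$,
$$B\bar J_t\ge-b_{L+1}D_t+\omega b_LD_{t-1}\ge\gamma\min\{D_{t-1},D_t\}.$$
Inserting (9) and (8) proves the claim. ∎

*Proof of Proposition 2.* By symmetry, let the swarm start on the positive side. Let $I_0$ be a set of $\lceil m/3\rceil$ particles with $D_0\ge\Psi_0$, and let $I_1$ be the set of particles that jump at time $1$. By a Chernoff bound, $|I_1|\ge q_1m/3$ except with probability at most $e^{-qm/8}$.

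For each $t\in[t_1,T-L]$, we choose a start time $s$, a set $I$ and a pattern.

- If $t<t_2$, let $s=0$ and $I=I_0$. The pattern is $R_r,S_r\le\delta$ for $0\le r<t$, followed by a jump at time $t$.
- If $t\ge t_2$, let $s=\max\{L+t_0,\,t-H\}$ and $I=I_1$. The pattern is $S_r\le\delta$ for $s\le r<t$, followed by a jump at time $t$.

Split $I$ into a lower and an upper half according to the keys at time $s$. Let $\mathcal E_t$ be the event that some particle in the lower half follows the pattern and some particle in the upper half has $S_s\ge1/2$.

The halves are $\mathcal F_s$-measurable. If $|I|\ge q_1m/3$, then each has at least $q_1m/8$ members. Given $\mathcal F_s$, each member does what is required independently, with probability at least $q/q_1$. Hence all the events $\mathcal E_t$ occur, except with probability at most $2Te^{-qm/8}$.

Assume that they all occur, that the swarm is one-sided at times $0,\dots,T$, and that $\Psi_t<e\Psi_0$ throughout. We derive a contradiction.

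Let $1\le t<T$. At each of the times $t-1,t,t+1$, fewer than $m/3$ particles have distance at least $e\Psi_0$. Some particle is therefore below this distance at all three times. For this particle, (4) gives
$$J_t\le D_{t+1}+\omega D_{t-1}+\varphi D_t\le3(2+\varphi)\Psi_0. \tag{10}$$

On the other hand, Lemma 7 applies at every $t\in[t_1,T-L]$. For $t\ge t_2$, its condition on $F_r$ holds by Lemma 6. We obtain the following bounds.

- For $t_1\le t<t_2$, we have $\bar J_t\ge g\kappa\Psi_0$.
- For $t_2\le t<L+t_0+H$, the sum in Lemma 7 contains $\bar J_{t_1}$, so $\bar J_t\ge g^2\kappa\Psi_0$.
- For $t\ge L+t_0+H$, the sum has at least $(1+\nu)/g$ terms, so
$$\bar J_t\ge(1+\nu)\min\{\bar J_r:\max\{t_1,t-H\}\le r<t\}.$$

By induction, $\bar J_t\ge(1+\nu)^j\kappa\min\{g,g^2\}\Psi_0$ whenever $t_1+jH\le t\le T-L$. For $j=k_0$ and $t=T-L$, this contradicts (10). ∎

## 5 Finite First Hitting Time

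This section proves the upper bound that matches Theorem 1.

**Theorem 2.** *Let $\varphi_1>0$ and $\varphi_2=(1-\rho)^2+\eta$ with $\eta>0$, and assume (1).*

*(a) There is an $m_0=m_0(\omega,\varphi_1,\varphi_2)$ such that, for all $m\ge m_0$ and $0<\epsilon<\alpha$, the expected FHT on the one-dimensional Sphere is at most $C(1+\ln(\alpha/\epsilon))$. Here $C$ depends only on $\omega,\varphi_1,\varphi_2$ and $m$.*

*(b) For every $\beta\in(0,1)$, there is an $\eta_1=\eta_1(\omega,\varphi_1,\beta)>0$ such that, if $\eta<\eta_1$, the bound holds whenever $\ln m\ge(1+\beta)M(\eta)$.*

For example, the values $\omega=0.07$ and $\varphi_2=1.5$ used in [6] satisfy the assumptions together with $\varphi_1=1.5$.

Proposition 2 drives the swarm out of one-sided states. We need two more facts: the spread is unlikely to collapse, and a swarm that is not one-sided has a constant chance to make progress.

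Let $\varphi_{\min}=\min\{\varphi_1,\varphi_2\}$ and $w_t=\max\{|X_t-P_t|,|X_t-G_t|\}$. Since $R_t$ and $S_t$ are uniform, the conditional density of $X_{t+1}$ given $\mathcal F_t$ is at most

$$\min\Big\{\frac1{\varphi_2|X_t-G_t|},\;\frac1{\varphi_{\min}w_t}\Big\}. \tag{11}$$

We measure the size of the swarm by $N_t=\max_i\max\{|X_t^{(i)}|,|X_{t-1}^{(i)}|\}$. As $|F_t|\le2\varphi|X_t|$, we always have $N_{t+1}\le C_1N_t$, where $C_1=3+2\varphi$.

**Lemma 8.** *Let $m\ge2$ and $h=2+\ln(1+4m^2/\varphi_2)$. Almost surely, all $\Psi_t$ are positive. The losses $\xi_t=(\ln\Psi_t-\ln\Psi_{t+1})^+$ satisfy $E(\xi_t^2\mid\mathcal F_t)\le h^2$. Moreover, $E\ln(\Psi_0/\alpha)\ge-2\ln m-1$.*

*Proof.* Suppose that $\Psi_t>0$ and $\Psi_{t+1}\le x\Psi_t$. Then at least $m-\lceil m/3\rceil+1\ge2$ particles are within $x\Psi_t$ of $G_{t+1}$. One of them had $|X_t-G_t|\ge\Psi_t$, and it has landed within $2x\Psi_t$ of another particle. By (11) and a union bound over pairs, this has conditional probability at most $4m^2x/\varphi_2$. Hence $\Pr[\xi_t>h-2+y\mid\mathcal F_t]\le e^{-y}$ for $y\ge0$, which gives the moment bound.

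The same argument gives $\Pr[\Psi_0\le x\alpha]\le m^2x$, which implies the claims on $\Psi_0$. ∎

**Lemma 9.** *For every $K\ge1$, there are $c\in(0,1/2)$, $p>0$ and an integer $\tau$, depending only on $K$, $m$ and the parameters, with the following property. Let $\ell>0$, and suppose that at time $t$ the swarm is not one-sided, all $|P_t|\le\ell$, and $N_t\le K\ell$. Then, with conditional probability at least $p$, all $|P_{t+\tau}|\le(1-c/2)\ell$.*

*Proof.* Normalise to $t=0$ and $\ell=1$. We first show that $|G|$ drops to $1-c$ or below within a bounded time, with probability bounded away from zero. By symmetry, we may assume $G_0>1-c$. The constant $c\le\omega/8$ is fixed in Step 3, and the other constants in Steps 1 and 2 do not depend on it.

*Step 1: one particle moves away from $\pm1$.* Choose a particle for which one of $X_{-1},X_0,P_0$ is not positive. Let $a_0=\min\{1/4,\omega/(4\varphi)\}$ and $a_1=\min\{\varphi_{\min}a_0/8,\omega/2\}$.

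If $w_0\ge a_0$, then by (11), $X_1$ has distance at least $a_1$ from $\{-1,1\}$ with probability at least $1/2$. If $w_0<a_0$, then $X_0$ and $P_0$ are positive, so $X_{-1}\le0$. In this case $X_1\ge(1+\omega)(1-c)-\omega/4\ge1+a_1$.

*Step 2: this particle overshoots.* Suppose that Step 1 succeeded and $|G_1|>1-c$. Let $z\in\{-1,1\}$ be the sign of $G_1$, and put $y_s=X_s-z$. Let $\hat y_s$ solve the recurrence of Lemma 2 with $e_r=0$ and the same values at $s=0,1$. Then $\hat y_s=a\rho^s\cos(s\theta+\vartheta)$, where $a\ge a_1$ and $a$ is bounded above in terms of $K$ and the parameters.

At the first $s\ge1$ with $a\rho^s\le1/2$, we have $a\rho^s\ge\min\{a_1,\rho/2\}$. Since $\theta\le\pi/2$, there is an index $s^*$ at most $\lceil2\pi/\theta\rceil$ steps later with $z\cos(s^*\theta+\vartheta)\le-1/\sqrt2$. So there are constants $\tau_1$ and $a_2>0$ with $s^*\le\tau_1$ and $|z+\hat y_{s^*}|\le1-a_2$.

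Let the particle draw $R_s\le\delta_1$ and $|\varphi_2S_s-\psi|\le\delta_1$ for $1\le s<\tau_1$. Suppose that $|G_s-z|<c$ for $1\le s\le\tau_1$. Then $y_s$ satisfies the recurrence with errors $e_s=O(\delta_1+c)$. For small $\delta_1$ and $c$, equation (3) gives $|X_{s^*}|\le1-a_2/2\le1-c$, contradicting the assumption on $G_{s^*}$.

Fix such a $\delta_1$. With a probability of at least some $p_1>0$ independent of $c$, one of two things therefore happens. Either $|G_{\tau_1}|\le1-c$, or there is a *flip*: for some $1\le s<\tau_1$, the values $G_s$ and $G_{s+1}$ have opposite signs and moduli above $1-c$.

*Step 3: flips are unlikely.* Consider a flip with $G_s>0$. Some particle lands in $[-1,-1+c]$ at time $s+1$. By (11), a given particle does so with $w_s\ge\sqrt c$ with probability at most $\sqrt c/\varphi_{\min}$.

If instead $w_s<\sqrt c$, then $|X_s-1|\le2\sqrt c$ and
$$\omega X_{s-1}=(1+\omega)X_s-F_s-X_{s+1}\ge2+\omega-O(\sqrt c).$$
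For small $c$, this implies $|X_{s-1}-G_{s-1}|\ge1$. By (11), a particle with this property lands within $2\sqrt c$ of $\{-1,1\}$ at time $s$ with probability at most $8\sqrt c/\varphi_2$.

The case $G_s<0$ is symmetric. Altogether, a flip has probability $O(m\tau_1\sqrt c)$, which is at most $p_1/2$ for small $c$. Fix such a $c$. Then $\Pr[|G_{\tau_1}|\le1-c]\ge p_1/2$.

*Step 4: all particles follow.* Restart time at $\tau_1$, and assume $|G_0|\le1-c$. We have $N_0\le K':=C_1^{\tau_1}K$. Choose $s_1$ with $2K'\omega^{s_1}\le1/2$, and put $K''=C_1^{s_1}K'+1/(1-\omega)$. Choose $\delta_2\in(0,1)$ with $2\varphi\delta_2K''\le(1-\omega)/2$.

Let all particles draw $R_s\le\delta_2$ and $S_s\in[\delta_2/2,\delta_2]$. Then $|F_s|\le(1-\omega)/2$ whenever $|X_s|\le K''$. In particular, $|V_{s_1}|\le1$.

Consider a particle that has not yet visited the interval $[-1+c/2,\,1-c/2]$, say with $X_{s_1}>0$. While it is to the right of the interval, $F_s\ge\varphi_2\delta_2c/4$. A step of length at most $1$ cannot cross the interval. By induction on $s\ge s_1$, until its first visit the particle satisfies $|V_s|\le1$ and
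$$1-c/2<X_s\le K''-(s-s_1)\varphi_2\delta_2c/4.$$
So all particles visit the interval within a constant number $\tau_2$ of steps. The prescribed draws have constant positive probability, and the lemma holds with $\tau=\tau_1+\tau_2$. ∎

*Proof of Theorem 2.* We show that the bound holds whenever

$$qm\ge12\qquad\text{and}\qquad2Te^{-qm/8}\le(8Th)^{-2}. \tag{12}$$

Since $h=O(\ln m)$, this proves (a). Constants may depend on $m$ and the parameters, but not on $\alpha$ or $\epsilon$.

*Cycles.* Let $Q_t=\sum_i\|(X_t^{(i)},X_{t-1}^{(i)})\|^2$, with the norm that Lemma 1 provides for $Y=\varphi_1R+\varphi_2S$. Then $Q_t=\Theta(N_t^2)$. If all $|P_t|\le\ell$, Minkowski's inequality gives
$$E(Q_{t+1}\mid\mathcal F_t)^{1/2}\le\lambda\sqrt{Q_t}+\varphi\sqrt m\,\ell.$$
Hence there are $K_0$ and $\lambda'<1$ such that $E(Q_{t+1}\mid\mathcal F_t)\le\lambda'Q_t$ whenever $Q_t>K_0\ell^2$.

We divide the run into cycles. Each cycle has a level $\ell$ that bounds all $|P|$, and the first level is $\alpha$. A cycle has three phases, of which the first two may be empty.

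1. Wait until $Q_t\le K_0\ell^2$.
2. Wait until the swarm is not one-sided.
3. Wait $\tau$ further steps.

In Phase 2, say on the positive side, $V_{t+1}\le\omega V_t$. So $N_t$ stays within a factor $3/(1-\omega)$ of its value at the start of the phase, and the last step costs at most a further factor $C_1$. Thus $N_t\le K\ell$ throughout Phase 2 and at its end, for a constant $K$. We take $c,p,\tau$ from Lemma 9 for this $K$.

If all $|P|\le(1-c/2)\ell$ after Phase 3, the level is multiplied by $1-c/2$. Otherwise it stays the same. We stop when the level is below $\epsilon$, at which point the $\epsilon$-ball has been hit. By Lemma 9, the number $Z$ of cycles begun satisfies $EZ=O(1+\ln(\alpha/\epsilon))$.

Every cycle starts with $N_t=O(\ell)$. Its Phase 1 therefore lasts more than $j$ steps with conditional probability $O(\lambda'^j)$. So the total number $Z_1$ of steps in Phases 1 and 3 satisfies $EZ_1=O(EZ)$.

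*Time in Phase 2.* Cut Phase 2 into blocks. A block ends as soon as the swarm is not one-sided (an *exit*), or the spread has grown by a factor $e$, or $T$ steps have passed.

Condition on the history at the start of a block. Let $x$ be the probability of an exit, and let $\zeta$ be the probability of neither exit nor growth. By Proposition 2 and (12), $\zeta\le(8Th)^{-2}$. By Lemma 8, the sum of the next $T$ losses has second moment at most $T^2h^2$. The Cauchy–Schwarz inequality shows that the expected change of $\ln\Psi$ over the block is at least
$$1-\zeta-x-Th\sqrt\zeta-Th\sqrt x\;\ge\;\tfrac12-3T^2h^2x,$$
where we used $Th\sqrt x\le1/8+2T^2h^2x$. Every step outside Phase 2 is treated as a block of its own, with expected change at least $-h$.

Stop after at most $j$ blocks, at time $t^*$, and let $Z_2$ count the Phase 2 blocks among them. Each cycle contains at most one exit, so
$$E\ln\Psi_{t^*}-E\ln\Psi_0\ge\tfrac12EZ_2-3T^2h^2\,EZ-h\,EZ_1.$$
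We have $N_t=O(\alpha)$ outside Phase 1, and $N_t$ grows by at most a factor $C_1$ per step. Hence $\Psi_{t^*}\le2N_{t^*}=O(\alpha C_1^{Z_1})$. Together with the bound on $E\ln\Psi_0$ from Lemma 8, this gives $EZ_2=O(EZ)$, uniformly in $j$. Letting $j\to\infty$, the expected total number of iterations is $O(EZ)$, as claimed.

*Part (b).* Choose $\nu$ with $(1+\nu)/(1-\nu)^2\le1+\beta/3$, and let $\psi=\varphi_2-\eta^2$. Let $\eta\downarrow0$. By Lemma 2,
$$L,\,t_2=O(\eta^{-1/2}),\qquad H\sim\frac{1+\nu}{(1-\nu)^2}\cdot\frac{1+\rho}{(1-\rho)\gamma^*},\qquad\ln(1/\delta)\sim\ln(1/\gamma^*).$$
For small $\eta$, it follows that
$$\ln(1/q)=(H+2t_2)\ln(1/\delta)+2L\ln(\varphi_2/\eta^2)\le(1+\beta/2)M(\eta).$$
Also $k_0=O(\ln(1/\gamma^*))$, so $T=O(M(\eta))$. If $\ln m\ge(1+\beta)M(\eta)$, then $qm\ge m^{\beta/4}$, while $T$ and $h$ are $O(\ln m)$ with constants independent of $\eta$. So (12) holds for all such $m$ once $\eta$ is small enough. ∎

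## 6 Conclusions

We have determined how far the stagnation result of Lehre and Witt extends to larger swarms, for the synchronous PSO on the one-dimensional Sphere with $0<\omega<1$, $\varphi_1>0$ and mean square stable parameters. It extends to all swarm sizes exactly when $\varphi_2\le(1-\sqrt\omega)^2$. Just above this value, both the smallest swarm size with finite expected FHT and the largest one with infinite expected FHT have logarithm $(1+o(1))M(\eta)$. Mean square stability therefore gives no uniform bound on the number of particles needed, even in one dimension.

Several questions remain open. We have not shown that finiteness of the expected FHT is monotone in $m$, and we have not optimised the constant in Theorem 2. For the standard parameters, the smallest sufficient swarm size is finite and at least three, but we do not know its value. Our proofs rely on the order of the real line and on the synchronous update, so other variants and higher dimensions will need further ideas.
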